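# Tuning-Free Dual Control of Exploration and Exploitation with Guarantees Against the Optimal Dual Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**—An auto-optimisation controller must hold a plant at an optimum that it can often learn only by moving away from it. The best compromise is Feldbaum's dual controller, which requires dynamic programming over beliefs. This paper bounds the price of using deterministic trajectory planning instead. We modify dual control of exploration and exploitation (DCEE) so that it minimises a ratio of tracking cost to ensemble disagreement. The controller has no dither and no weight to tune, and it does not know the horizon $T$. Neither persistent excitation nor concavity is assumed. We require a known deterministic plant, a constant environment with a known prior, a known memoryless measurement law, and a planner accurate to a constant factor. For $N$ equally likely environment models, the expected tracking cost on a single integrator is at most $O(\log N\log NT)$ times the optimal dual cost. For controllable linear systems under standard linear-quadratic regulation conditions, the same factor holds for the regret, once a transient term independent of $T$ is added to the optimal regret. The factor does not depend on the system, its dimensions or the noise level. The bound extends to constrained nonlinear plants with bounded costs and bounded return time, and to continuous priors through a covering number. We also show that one-step variance reduction can lose a factor of order $T/\log T$ however it is weighted, and that deterministic polynomial-time controllers must lose a factor of order $\log N$ unless P = NP.

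***Note to Practitioners***—The proposed controller scores a candidate input sequence by its expected tracking cost and by how strongly the plausible environment models disagree along it. It applies the sequence with the best ratio, updates the model probabilities and plans again. Under Gaussian noise the score has a closed form, so no scenario tree is needed. Planning is a simple search for a single integrator and is generally nonconvex otherwise. Our numerical constant is large, so the guarantees describe scaling and do not predict performance at short horizons.

## I. Introduction

In many control problems the best setpoint depends on an unknown environment. Maximum power point tracking (MPPT) and the search for an emission source are typical examples. Each input then affects both the present cost and the information available later. Feldbaum [1] characterised the optimal compromise by dynamic programming over beliefs, which is rarely computable. Practical schemes add dither, as in extremum seeking [2], or add a weighted learning term to a predictive controller [3].

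DCEE was introduced for autonomous search in [4]. Li, Chen, Yang and Yan [5] developed it into a general auto-optimisation method, with the aim of balancing tracking and learning optimally without dither or tuned weights. Their analysis assumes persistent excitation (PE) and concludes convergence to a neighbourhood of the optimum. Later work treats multi-step prediction [6] and fast numerical solution [7]. A basic question remains: how much worse is a controller of this kind than the optimal dual controller for the same plant and prior?

Recent work on optimal dual control concerns special structures, such as a linear-Gaussian problem [8], a scalar repeated decision [9] and a single-input minimax problem [10]. General comparisons with an optimal adaptive policy are known for identification. Noise-free tests admit logarithmic guarantees [11], and there are extensions to travel in a metric space [12], [13]. The guarantees for noisy tests in [14], [15] deteriorate with the noise level or with the separation between hypotheses. In these problems the cost of a test is known. In auto-optimisation it depends on the unknown optimum, and the optimal controller may never identify the environment.

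This paper answers the question for a modified DCEE. The contributions are as follows.

1. We bound the cost of a tuning-free controller by a multiple of the optimal dual cost, at all horizons simultaneously, up to the cost of returning the plant to its initial state (Theorem 1). For finite ensembles the measurement noise does not enter the factor. To our knowledge, this is the first such comparison for auto-optimisation.
2. For linear systems we obtain a factor that is independent of the system (Theorem 2). The dynamics enter only through a transient term.
3. We show that reweighting the one-step variance term cannot give such a guarantee (Proposition 1), and that one logarithm is computationally unavoidable (Proposition 2).

Several ingredients have precedents. Cost-to-information ratios appear in information-directed sampling [16], and pairwise disagreement in [11], [14]. Running a competitor on a reference model is a standard lower-bound device [17]. Our reference is a noisy counterpart of the majority-outcome path in [12]. Our weights are sensitivity bounds in the sense of [18], and sums of powers of posterior masses were used in [19]. The main new step is Lemmas 1 and 2, which extract one cheap and useful open-loop path from any good feedback controller.

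Section II formulates the problem. Section III develops and analyses the controller, and Section IV treats linear systems. Section V gives the two negative results, Section VI specialises to MPPT, and Section VII concludes.

## II. Problem Statement

### A. Dual Control Reformulation

Consider a known plant
$$x(k+1)=f(x(k),u(k)),\qquad y(k)=o(x(k),u(k))\in\mathbb R^q,$$
with $x(1)$ given and $u(k)\in\mathcal U(x(k))$. The nonempty sets $\mathcal U(x)$ encode the constraints. All sets and maps are taken to be measurable.

The environment parameter $\theta^*\in\Theta\subset\mathbb R^m$ is constant and has prior $\pi_1$. The optimal operational condition is $r^*=l(\theta^*)$, where $l$ is bounded. After applying $u(k)$, the controller receives a measurement $z(k)$. Given $\theta^*$ and the past, it has density $p_{\theta^*}(\cdot\,|\,x(k),u(k))$ with respect to a fixed $\sigma$-finite measure. The model of [5] is
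$$z(k)=J(\theta^*,y(k))+v(k),\qquad J(\theta,y)=\phi^{\mathsf T}(y)\theta, \tag{1}$$
with independent noise $v(k)$ and with $l(\theta)$ maximising $J(\theta,\cdot)$.

The stage cost is
$$c(\theta,x,u)=\|o(x,u)-l(\theta)\|^2+c_0(x,u),$$
where $c_0\ge0$ is a known operating cost. A *controller* is a possibly randomised rule that assigns an admissible input to every history. Its cost is
$$\mathcal R_T=\mathbb E\sum_{k=1}^T c(\theta^*,x(k),u(k)).$$
The infimum over all controllers is the *optimal dual cost* $\mathcal R_T^*$.

For a belief $\pi$, that is, a probability measure on $\Theta$, write $\pi(w)=\int w\,d\pi$. Put $\bar r=\pi(l)$ and $V=\pi(\|l-\bar r\|^2)$. The expected stage cost is
$$D(x,u)=\|o(x,u)-\bar r\|^2+V+c_0(x,u).$$
Let $V_1$ be the value of $V$ under the prior, and assume $V_1>0$. The first input precedes all measurements, so
$$\mathcal R_T^*\ge V_1. \tag{2}$$

### B. Ensemble based Active Learning

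Beliefs are updated by Bayes' rule. For a finite ensemble, the models stay fixed and their probabilities change. This differs from the gradient updates in [5].

We measure disagreement by the squared Hellinger distance
$$H^2(p,p')=1-\int\sqrt{pp'}=\tfrac12\big\|\sqrt p-\sqrt{p'}\big\|_{L^2}^2 .$$
It lies in $[0,1]$, is convex in each argument, and satisfies
$$H^2(p,p')\le 2H^2(p,p'')+2H^2(p',p''). \tag{3}$$

A *path* $\gamma=(x_t,u_t)_{t=1}^n$ is an admissible open-loop trajectory. Its length is $|\gamma|=n$ and its expected cost is $D(\gamma)=\sum_tD(x_t,u_t)$. Let $p^\gamma_\theta$ be the product density of its measurements, and let $H_t^2(\theta,\theta')$ be the distance between the two measurement densities at step $t$. Then
$$H_\gamma^2(\theta,\theta'):=H^2(p^\gamma_\theta,p^\gamma_{\theta'})=1-\prod_{t=1}^n(1-H_t^2)\le\sum_{t=1}^nH_t^2. \tag{4}$$

At time $k$ and belief $\pi$, define
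$$\omega(\theta)=1+\frac{\|l(\theta)-\bar r\|^2}{V+V_1/k},\qquad g(\gamma)=\iint\omega(\theta)H_\gamma^2(\theta,\theta')\,\pi(d\theta)\pi(d\theta').$$
The function $g$ is our exploration term. It gives extra weight to models whose optimum is far from the believed one. We have $\omega\ge1$, $\pi(\omega)\le2$ and $0\le g\le2$.

The Cauchy–Schwarz inequality gives
$$\big(\|y-\bar r\|+\|l(\theta)-\bar r\|\big)^2\le\big(\|y-\bar r\|^2+V+V_1/k\big)\,\omega(\theta).$$
Consequently,
$$c(\theta,x,u)\le\omega(\theta)\big(D(x,u)+V_1/k\big). \tag{5}$$

**Remark 1.** For (1) with Gaussian noise of variance $\sigma^2$,
$$H^2_\gamma(\theta,\theta')=1-\exp\Big(-\frac{(\theta-\theta')^{\mathsf T}\big[\sum_t\phi(y_t)\phi^{\mathsf T}(y_t)\big](\theta-\theta')}{8\sigma^2}\Big).$$
Thus $g$ depends on the path through the same matrix that a PE condition bounds from below. It rewards excitation only in directions in which the ensemble still disagrees.

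## III. DCEE for General Plants

### A. Algorithm Development

At time $k$, with state $x$ and belief $\pi$, define
$$\rho(\gamma)=g(\gamma)+\min\{1,|\gamma|/k\},\qquad \lambda=\inf_\gamma\frac{D(\gamma)}{\rho(\gamma)}, \tag{6}$$
where the infimum is over nonempty paths from $x$. We call $\rho$ the *progress* of a path. A path makes progress either by learning or by lasting a long time.

The controller selects a minimising path, applies all of it, updates the belief and repeats. To allow inexact planning, fix $\alpha\ge1$ and admit any measurable selection satisfying
$$D(\gamma)\le\alpha\max\{\lambda,V_1\}\,\rho(\gamma),\qquad|\gamma|\ge1. \tag{7}$$
Such a path always exists if $\alpha>1$. The planning times are $k_1=1$ and $k_{j+1}=k_j+|\gamma_j|$. We write $\pi_j,\lambda_j,D_j,g_j,\rho_j$ for the quantities of the $j$th plan.

**Remark 2.** An exact minimiser in (6) also minimises $D-\lambda\rho$. The objective therefore has the usual exploitation and exploration parts, but the weight and the prediction horizon are produced by the optimisation. Problem (6) is deterministic: the belief is frozen, and future inputs do not depend on future measurements.

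### B. Performance Analysis

Fix $T\ge1$. The quantities in the following assumptions are used only in the analysis.

**Assumption 1.** The set $\Theta$ can be partitioned into cells $\Theta_1,\dots,\Theta_N$ such that $H^2(p_\theta(\cdot|x,u),p_{\theta'}(\cdot|x,u))\le1/T$ for all admissible $(x,u)$ and all $\theta,\theta'$ in the same cell.

**Assumption 2.** There is $\chi\ge1$ such that, for every state and belief, some admissible input has $D(x,u)\le\chi V_1$.

**Assumption 3.** There are functions $e_0(\theta)\ge0$ and $e_1(\theta,x)\ge0$ such that, for every state $x$ and belief $\pi$, some path from $x$ to $x(1)$ has cost $D\le\pi(e_0+e_1(\cdot,x))$. The path may be empty if $x=x(1)$.

**Remark 3.** Assumption 1 always holds for an ensemble of $N$ models. It also holds for continuous priors in the Gaussian model of Remark 1 if $\|\phi\|\le\bar\phi$ and $\|\theta\|\le\bar\theta$. Covering $\Theta$ by balls of radius $\sigma\sqrt{2/T}/\bar\phi$ gives
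$$\ln N\le m\ln\big(1+\bar\theta\bar\phi\sqrt{2T}/\sigma\big). \tag{8}$$
Assumption 3 excludes irreversible mistakes. The controller is never required to make the return trip.

We first construct a single measurement model that imitates most of the ensemble along every uninformative path. It must be causal, because it will be used to drive a feedback controller.

**Lemma 1.** Fix $\pi$ and $k$. To every path $\gamma$ one can assign densities $\hat p_1,\dots,\hat p_{|\gamma|}$, with $\hat p_t$ depending only on the first $t$ steps, such that
$$\int\omega(\theta)\,H^2\Big(p_\theta^\gamma,\bigotimes_t\hat p_t\Big)\,\pi(d\theta)\le10\,g(\gamma).$$

*Proof:* Let $\psi_t(\theta)=\sqrt{p_\theta(\cdot|x_t,u_t)}$, a nonnegative unit vector in $L^2$. Starting from $a_1\equiv1$, define
$$U_t=\pi(a_t\psi_t),\qquad\sqrt{\hat p_t}=\frac{U_t}{\|U_t\|},\qquad a_{t+1}(\theta)=a_t(\theta)\big\langle\psi_t(\theta),\sqrt{\hat p_t}\big\rangle. \tag{9}$$
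Then $\pi(a_{t+1})=\|U_t\|$. By nonnegativity and induction, $U_t\ne0$. Expanding $\|U_t\|^2$ gives
$$\pi(a_t)^2-\pi(a_{t+1})^2=\iint a_t(\theta)a_t(\theta')H_t^2(\theta,\theta')\,\pi(d\theta)\pi(d\theta'). \tag{10}$$

For any unit vector $\psi$,
$$\langle\psi_t(\theta),\psi\rangle\langle\psi_t(\theta'),\psi\rangle\le\tfrac14\|\psi_t(\theta)+\psi_t(\theta')\|^2=1-\tfrac12H_t^2 .$$
Hence, with $n=|\gamma|$,
$$\sum_{t=1}^n a_t(\theta)a_t(\theta')H_t^2\le\sum_{t=1}^nH_t^2\prod_{i<t}\big(1-\tfrac12H_i^2\big)=2\Big(1-\prod_{t=1}^n\big(1-\tfrac12H_t^2\big)\Big)\le2H_\gamma^2 .$$
Summing (10) and using $\omega\ge1$, we obtain
$$\pi(1-a_{n+1})\le1-\pi(a_{n+1})^2\le2g(\gamma).$$

Finally, $1-a_{n+1}(\theta)=H^2(p_\theta^\gamma,\bigotimes_t\hat p_t)$, so (3) gives
$$1-a_{n+1}(\theta)\le2H_\gamma^2(\theta,\theta')+2\big(1-a_{n+1}(\theta')\big).$$
Multiply by $\omega(\theta)$ and integrate in both variables. Since $\pi(\omega)\le2$, the result is at most $2g+8g$. ∎

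The next lemma is the link to the optimal dual controller.

**Lemma 2.** Take any controller, and let $b(\theta)$ be its expected cost over $T$ steps when $\theta^*=\theta$. For every $k\le T$ and every belief $\pi$ with $\pi(b)<\infty$, there is a path $\gamma$ from $x(1)$ with
$$|\gamma|\le k,\qquad D(\gamma)\le4\pi(b)+V_1,\qquad\rho(\gamma)\ge1/240 .$$

*Proof:* Put $\beta=4\pi(b)+V_1$ and suppose that no such path exists. Run the controller on artificial measurements $z_t\sim\hat p_t$, where $\hat p_t$ is given by (9) for the path generated so far. Denote the resulting law by $\mathbb Q$. Let $\mathcal G_t$ be generated by $z_1,\dots,z_{t-1}$ and the controller's randomisation.

Let $\tau$ be the first $t$ with $\sum_{i\le t}D(x_i,u_i)>\beta$. This is a stopping time for $(\mathcal G_t)$. Paths of length $k$ have $\rho\ge1$, so $\tau\le k$. The path formed by the first $\tau-1$ steps has $g<1/240$.

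Choose $\vartheta\in[0,1]$, depending on the path, so that
$$\tilde b(\theta)=\sum_{t<\tau}c(\theta,x_t,u_t)+\vartheta\,c(\theta,x_\tau,u_\tau)$$
satisfies $\pi(\tilde b)=\beta$. By (5) and $\tau\le k$,
$$\tilde b(\theta)\le(\beta+V_1)\,\omega(\theta)\le2\beta\,\omega(\theta). \tag{11}$$

Fix $\theta$. Set $Y_t=\sqrt{p_\theta(z_t|x_t,u_t)/\hat p_t(z_t)}$ and $X_t=\prod_{i<t}Y_i$. Since $\tilde b(\theta)$ is $\mathcal G_\tau$-measurable, a change of measure gives
$$b(\theta)\ge\mathbb E_{\mathbb Q}\big[X_\tau^2\,\tilde b(\theta)\big]. \tag{12}$$
Any part of the true law that is singular to $\mathbb Q$ only increases the left side.

We now show that $X_\tau$ is rarely small. Let $h_t=H^2(p_\theta(\cdot|x_t,u_t),\hat p_t)$ and $\zeta(X)=(1-X)_+^2$. Given $\mathcal G_t$, the variable $Y_t$ has mean $1-h_t$ and second moment at most one. For $0\le X\le1$, the conditional mean of $(1-XY_t)^2$ is therefore at most $(1-X)^2+2h_t$. For $X>1$ we have $\zeta(XY_t)\le\zeta(Y_t)$. In both cases,
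$$\mathbb E_{\mathbb Q}[\zeta(X_{t+1})\,|\,\mathcal G_t]\le\zeta(X_t)+2h_t .$$
The variable $a_{t+1}=a_t(1-h_t)$ is $\mathcal G_t$-measurable, so $a_t(\zeta(X_t)+2)$ is a supermartingale starting at $2$. Optional stopping and $\zeta\le a_\tau\zeta+1-a_\tau$ yield
$$\mathbb E_{\mathbb Q}\,\zeta(X_\tau)\le3\,\mathbb E_{\mathbb Q}\big[1-a_\tau(\theta)\big].$$
Applying Lemma 1 to the first $\tau-1$ steps gives
$$\int\omega(\theta)\,\mathbb E_{\mathbb Q}\,\zeta(X_\tau)\,\pi(d\theta)\le\frac{30}{240}=\frac18 .$$

Since $X^2\ge\frac12-\zeta(X)$ for all $X\ge0$, (11) and (12) imply
$$\pi(b)\ge\frac\beta2-\frac{2\beta}{8}=\frac\beta4>\pi(b),$$
which is a contradiction. ∎

Lemma 2 bounds the cost of one unit of progress. It remains to bound the total progress. Let $j^*$ be the last index with $k_j\le T$. This is a stopping time for the sequence of plans, because the length of a path is known when it is selected. Put $L=\ln(eN)$.

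**Lemma 3.** Under Assumption 1, the total exploration $Z=\sum_{j<j^*}g_j$ satisfies
$$\mathbb E\exp\Big(\frac Z{80L}\Big)\le5\sqrt T .$$

*Proof:* Let $s=1/(2L)$, so that $s\le\frac12$ and $N^s\le N^{s/(1-s)}\le2$. For a bounded positive function $w$, define
$$\Sigma_\pi(w)=\sum_{i=1}^N\pi(w1_{\Theta_i})^{1-s}.$$
By subadditivity and concavity of the power function,
$$\pi(w)^{1-s}\le\Sigma_\pi(w)\le N^s\pi(w)^{1-s}. \tag{13}$$

Consider one plan, with belief $\pi$, time $k$ and a path $\gamma$ of length $n$. Let $\bar p=\pi(p^\gamma_\theta)$ be the predictive density, let $\pi^+$ be the next belief, and put $h(\theta)=H^2(p_\theta^\gamma,\bar p)$.

For each cell of positive mass, let $p_i$ be the average of $p_\theta^\gamma$ over $\Theta_i$ with weight $w\,d\pi$. Bayes' rule gives $\pi^+(w1_{\Theta_i})=\pi(w1_{\Theta_i})\,p_i/\bar p$. By the weighted arithmetic–geometric mean inequality,
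$$\mathbb E\,(p_i/\bar p)^{1-s}=\int p_i^{1-2s}\big(\sqrt{p_i\bar p}\,\big)^{2s}\le1-2sH^2(p_i,\bar p).$$
For $\theta\in\Theta_i$, Assumption 1, (4) and convexity give $H^2(p_\theta^\gamma,p_i)\le n/T$. Hence $H^2(p_i,\bar p)\ge h(\theta)/2-n/T$ by (3). By (13), the $i$th term of $\Sigma_\pi(w)$ is at least a fraction $\pi(w1_{\Theta_i})/(2\pi(w))$ of the sum. Therefore
$$\frac{\mathbb E\,\Sigma_{\pi^+}(w)}{\Sigma_\pi(w)}\le1-\frac s2\,\frac{\pi(wh)}{\pi(w)}+\frac{sn}T. \tag{14}$$

For $\xi\in\mathbb R^q$, let $w_{\xi,k}(\theta)=\|\xi-l(\theta)\|^2+V_1/k$. Define the potential
$$F(\pi,k)=\Big(\Sigma_\pi(1)\,\min_\xi\Sigma_\pi(w_{\xi,k})\Big)^{1/2}.$$
The minimum exists by continuity and coercivity. Let $\xi$ attain it, and write $w=w_{\xi,k}$ and $\hat V=V+V_1/k$. Comparing $\xi$ with $\bar r$ in (13) gives
$$\pi(w)=\|\xi-\bar r\|^2+\hat V\le2\hat V .$$
Thus $\|l-\bar r\|^2\le2w+2\hat V$, and so $\omega\le3+4w/\pi(w)$. By (3),
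$$g(\gamma)\le2\pi(\omega h)+2\pi(\omega)\pi(h)\le10\Big(\pi(h)+\frac{\pi(wh)}{\pi(w)}\Big).$$
Apply (14) to the functions $1$ and $w$. Using $w_{\xi,k+n}\le w$ and the arithmetic–geometric mean inequality,
$$\frac{\mathbb E\,F(\pi^+,k+n)}{F(\pi,k)}\le1-\frac{s\,g(\gamma)}{40}+\frac{sn}T\le\exp\Big(-\frac{g(\gamma)}{80L}+\frac n{2T}\Big).$$

It follows that
$$F(\pi_j,k_j)\exp\Big(\sum_{i<j}\frac{g_i}{80L}-\frac{k_j-1}{2T}\Big)$$
is a supermartingale. By (13), it starts at a value of at most $2(2V_1)^{(1-s)/2}$, while $F(\pi,k)\ge(V_1/T)^{(1-s)/2}$ for $k\le T$. Stopping at $j^*\le T$ gives $\mathbb E\,e^{Z/(80L)}\le2\sqrt{2eT}\le5\sqrt T$. ∎

We can now state the main result. Put
$$\Lambda_T=\ln(eN)\,\ln(3\chi T),\qquad C_0=2.5\times10^5 .$$
We have not optimised $C_0$.

**Theorem 1.** Under Assumptions 1–3, the controller (7) satisfies
$$\mathcal R_T\le\alpha C_0\Lambda_T\big(\mathcal R_T^*+\pi_1(e_0)\big)+720\,\alpha\sum_{k=1}^T\mathbb E\,e_1(\theta^*,x(k)).$$

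*Proof:* Fix a competing controller whose cost function $b$ has $\pi_1(b)<\infty$. Then $\pi_j(b)<\infty$ almost surely.

At plan $j\le j^*$, one candidate is to return to $x(1)$ and then follow the path of Lemma 2. Prefixing a path cannot decrease its progress. Another candidate is the single step in Assumption 2. Writing $\lambda_j^+=\max\{\lambda_j,V_1\}$, these candidates give
$$\lambda_j^+\le240\,\pi_j\big(4b+V_1+e_0+e_1(\cdot,x(k_j))\big),\qquad\lambda_j^+\le T\chi V_1. \tag{15}$$
Each path is applied in open loop, so its conditional expected cost is $D_j$. Hence
$$\mathcal R_T\le\mathbb E\sum_{j\le j^*}D_j\le\alpha\,\mathbb E\sum_{j\le j^*}\lambda_j^+\rho_j. \tag{16}$$

We have $\rho_j\le3$ and $\min\{1,|\gamma_j|/k_j\}\le\log_2(k_{j+1}/k_j)$. Therefore
$$\sum_{j\le j^*}\rho_j\le Z+\log_2T+3\le Z+3\Lambda_T .$$
Split $\rho_j=\rho_j'+\rho_j''$, where $\rho_j'$ is the $j$th increment of $\min\{\sum_{i\le j}\rho_i,\,203\Lambda_T\}$. Both parts are known when plan $j$ is selected.

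The parts $\rho_j''$ sum to at most $3T$, and they vanish unless $Z>200\Lambda_T$. Lemma 3, Markov's inequality and the second bound in (15) give
$$\mathbb E\sum_{j\le j^*}\lambda_j^+\rho_j''\le T\chi V_1\cdot3T\cdot5\sqrt T\,(3\chi T)^{-5/2}\le V_1 .$$

For the parts $\rho_j'$, recall that $\pi_j$ is the conditional law of $\theta^*$. For every fixed function $w\ge0$,
$$\mathbb E\sum_{j\le j^*}\rho_j'\,\pi_j(w)=\mathbb E\Big[w(\theta^*)\sum_{j\le j^*}\rho_j'\Big]\le203\Lambda_T\,\pi_1(w).$$
Use this with $w=4b+V_1+e_0$ in the first bound of (15), and use $\rho_j'\le3$ for the $e_1$ term. Then (16) becomes
$$\frac{\mathcal R_T}\alpha\le48720\,\Lambda_T\,\pi_1(4b+V_1+e_0)+V_1+720\sum_{k=1}^T\mathbb E\,e_1(\theta^*,x(k)).$$
Take the infimum over competitors, and apply (2) and $\Lambda_T\ge1$. ∎

For a single integrator whose output may be moved to any setpoint in a set $\mathcal Y$, planning reduces to one step.

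**Corollary 1.** Consider such an integrator, with $c_0=0$, $l(\Theta)\subset\mathcal Y$, and a measurement law depending only on $\theta^*$ and the setpoint. Let Assumption 1 hold, and suppose that
$$y(k)\in\arg\min_{y\in\mathcal Y}\ \frac{\|y-\bar r\|^2+V}{g(y)+1/k}. \tag{17}$$
Then $\mathcal R_T\le C_0\Lambda_T\mathcal R_T^*$ with $\chi=(\operatorname{diam}l(\Theta))^2/V_1$. For $N$ equally likely models and every $T$,
$$\mathcal R_T\le C_0\ln(eN)\ln(6NT)\,\mathcal R_T^* .$$

*Proof:* Take the setpoint as the input. The plant then has a single state, so $e_0=e_1=0$. By (4), $\rho(\gamma)\le\sum_t(g(y_t)+1/k)$, so no path has a smaller ratio than the best single step. Hence (7) holds with $\alpha=1$. Any setpoint in $l(\Theta)$ verifies Assumption 2. For equally likely models, the two most distant optima contribute at least $(\operatorname{diam}l(\Theta))^2/(2N)$ to $V_1$, so $\chi\le2N$. ∎

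**Corollary 2.** Let Assumption 1 hold. Suppose that all stage costs are at most $\bar c$, and that every state can be steered to $x(1)$ within $\nu$ steps. Then the controller (7) satisfies
$$\mathcal R_T\le\alpha C_0\Lambda_T(\mathcal R_T^*+\nu\bar c),\qquad\chi=\bar c/V_1 .$$

*Proof:* Apply Theorem 1 with $e_0=\nu\bar c$ and $e_1=0$. ∎

**Remark 4.** For $N$ models and finite $\mathcal Y$, rule (17) needs $O(N^2|\mathcal Y|)$ arithmetic operations per step once the Hellinger distances are tabulated. Corollary 2 allows nonlinear dynamics, obstacles and rate limits. Its proof compares only with paths of length at most $k+\nu$, so the search may be restricted to those. We do not claim that this search takes polynomial time.

## IV. DCEE for Linear Systems

Consider the unconstrained system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),$$
with $x\in\mathbb R^{n_x}$. Its costs are unbounded, so Corollary 2 does not apply.

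**Assumption 4.** The pair $(A,B)$ is controllable, and the regulation equations $(A-I)\Psi+BG=0$, $C\Psi=I$ have a solution. The cost matrices satisfy $Q_x\succeq0$ and $Q_u\succ0$, and $(A,Q_x^{1/2})$ is detectable.

The first two conditions follow from the system assumption in [5]. Put $\tilde x=x-\Psi r^*$ and $\tilde u=u-Gr^*$, so that $\tilde x(k+1)=A\tilde x(k)+B\tilde u(k)$. The choice $Q_x=C^{\mathsf T}C$ penalises $\|y-r^*\|^2$.

Let $P$ be the stabilising solution of the discrete algebraic Riccati equation. Set $S=Q_u+B^{\mathsf T}PB$ and $K=S^{-1}B^{\mathsf T}PA$, so that $A_c=A-BK$ is Schur stable. The standard completion of squares gives
$$\sum_{k=1}^T\big(\|\tilde x(k)\|_{Q_x}^2+\|\tilde u(k)\|_{Q_u}^2\big)+\|\tilde x(T+1)\|_P^2=\|\tilde x(1)\|_P^2+\sum_{k=1}^T\|\tilde u(k)+K\tilde x(k)\|_S^2 .$$
The first term on the right is the optimal cost when $r^*$ is known. The second is the *regret*. With $M=S^{1/2}(G+K\Psi)$, its summand is
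$$\|S^{1/2}(u+Kx)-Ml(\theta^*)\|^2. \tag{18}$$
This is a stage cost of the form in Section II, with output $S^{1/2}(u+Kx)$ and target $Ml$. The measurements are unchanged.

The matrix $M$ is injective. Indeed, $Mv=0$ implies $(A_c-I)\Psi v=0$, and hence $v=C\Psi v=0$. Thus the new target has positive prior variance. In this section, $\mathcal R_T$ and $\mathcal R_T^*$ refer to the cost (18).

**Theorem 2.** Let Assumptions 1 and 4 hold, and let $\chi$ satisfy
$$|v^{\mathsf T}(l(\theta)-l(\theta'))|^2\le\chi\operatorname{Var}(v^{\mathsf T}r^*)\quad\text{for all }v,\theta,\theta'. \tag{19}$$
Then the controller (7), applied to (18), satisfies
$$\mathcal R_T\le2\alpha C_0\Lambda_T\big(\mathcal R_T^*+\kappa\,\mathbb E\|x(1)-\Psi r^*\|^2\big),$$
where $\kappa$ depends only on $\alpha$ and the matrices in Assumption 4. For $N$ equally likely models, one may take $\Lambda_T=\ln(eN)\ln(6NT)$.

*Proof:* The input can make the output equal to the mean target, so $\min_uD=V$. Summing (19) over the rows of $M$ shows that $V\le\chi V_1$ for every belief. Thus Assumption 2 holds. For equally likely models, (19) holds with $\chi=2N$, as in Corollary 1.

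To verify Assumption 3, fix $x$ and $\pi$, and put $\bar l=\pi(l)$. Under the input
$$u=-Kx+(G+K\Psi)\bar l+v,$$
the deviation $d=x-\Psi\bar l$ obeys $d^+=A_cd+Bv$, and the expected stage cost is $\|v\|_S^2+V$. Define
$$W_\nu=\sum_{t=0}^{\nu-1}A_c^tBS^{-1}B^{\mathsf T}(A_c^{\mathsf T})^t,\qquad\mu=\|W_{n_x}^{-1}\| .$$
For $\nu\ge n_x$ we have $W_\nu\succeq W_{n_x}\succ0$. The minimum-energy transfer to $x(1)$ in $\nu$ steps has expected cost
$$\nu V+\big\|x(1)-\Psi\bar l-A_c^\nu d\big\|^2_{W_\nu^{-1}}\le\nu V+2\mu\|x(1)-\Psi\bar l\|^2+2\mu\|A_c^\nu\|^2\|d\|^2 .$$
Since $Ml=MC\Psi l$, we also have $V\le\|MC\|^2\,\pi(\|x(1)-\Psi l\|^2)$. By Jensen's inequality, Assumption 3 holds with
$$e_0=\kappa_1\|x(1)-\Psi l(\theta)\|^2,\qquad e_1=2\mu\|A_c^\nu\|^2\|x-\Psi l(\theta)\|^2,$$
where $\kappa_1=\nu\|MC\|^2+2\mu$.

Every trajectory satisfies $\tilde x^+=A_c\tilde x+B(\tilde u+K\tilde x)$. As $A_c$ is Schur stable, there is $\Gamma$, independent of $T$ and of the inputs, such that
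$$\sum_{k=1}^T\|\tilde x(k)\|^2\le\Gamma\Big(\|\tilde x(1)\|^2+\sum_{k=1}^T\|\tilde u(k)+K\tilde x(k)\|_S^2\Big).$$
Choose $\nu\ge n_x$ so that $1440\,\alpha\mu\Gamma\|A_c^\nu\|^2\le\frac12$. Theorem 1 gives
$$\mathcal R_T\le\alpha C_0\Lambda_T\big(\mathcal R_T^*+\kappa_1\mathbb E\|\tilde x(1)\|^2\big)+\tfrac12\big(\mathbb E\|\tilde x(1)\|^2+\mathcal R_T\big).$$
By (15) and (16), $\mathcal R_T\le3\alpha T^2\chi V_1$ is finite. Rearranging proves the claim with $\kappa=\kappa_1+1$. ∎

**Remark 5.** The factor $\Lambda_T$ contains none of the system or cost matrices. The system may be unstable, slow or non-minimum phase. Whenever $\mathcal R_T^*\to\infty$, the transient term is eventually negligible.

## V. Analytical Examples

### A. The Variance Term

The exploration term in [5] is the predicted variance of the optimum. Evaluating it by exact Bayesian prediction and allowing a weight gives the rule
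$$y(k)\in\arg\min_y\ \big\{\|y-\bar r\|^2+\eta_k\,\mathbb E[V^+\,|\,y]\big\}, \tag{20}$$
where $V^+$ is the posterior variance after measuring at $y$. The next example uses complementary measurements, a known obstacle for myopic information gathering [11], [14].

**Proposition 1.** For every $T\ge2$ there is a scalar single integrator problem of the form (1), with four equally likely models and unit Gaussian noise, such that
$$\mathcal R_T^*\le25\lceil2\ln T\rceil+8,$$
whereas (20) has $\mathcal R_T\ge T$ for all weights $\eta_k\ge0$, even adaptively chosen ones.

*Proof:* Let $\xi_1,\xi_2$ be independent uniform signs, and put $\varepsilon=1/(2\sqrt T)$. On $\mathcal Y=\{-1,1,2,3\}$ define
$$J(\pm1)=\pm\varepsilon\xi_1\xi_2,\qquad J(2)=-4+\xi_1,\qquad J(3)=-13+\xi_2 .$$
The reward is linear in $\theta=(\xi_1\xi_2,\xi_1,\xi_2,1)$, and its maximiser is $r^*=\xi_1\xi_2$.

Measure $\lceil2\ln T\rceil$ times at each of $2$ and $3$, at stage costs of at most $9$ and $16$. Each sign is then estimated with error probability at most $1/T$. Moving to the product of the estimates proves the upper bound.

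Now consider (20). As long as only $\pm1$ have been used, each of $\xi_1,\xi_2$ is individually independent of $r^*$ under the posterior. A measurement at $2$ or $3$ therefore leaves the variance unchanged. The setpoint $1$ is strictly closer to $\bar r\in[-1,1]$ and cannot increase the expected variance. By induction, (20) uses only $\pm1$.

The Kullback–Leibler divergence between the measurement laws under $r^*=1$ and $r^*=-1$ is then at most $2T\varepsilon^2=\frac12$. By Pinsker's inequality, every setpoint is wrong with probability at least $\frac14$. A wrong setpoint costs $4$. ∎

On the same problem, Corollary 1 bounds the cost of (17) by $O(\log^2T)$.

### B. A Computational Limit

We use the theorem of Dinur and Steurer [20]: for every $\epsilon>0$, it is NP-hard to approximate set cover on $n$ elements within a factor $(1-\epsilon)\ln n$. Reductions from set cover are standard for decision trees [21].

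**Proposition 2.** Unless P = NP, no deterministic controller running in time polynomial in $T$ and the problem size guarantees $\mathcal R_T\le\frac1{20}(\ln N)\,\mathcal R_T^*$ for all large $N$. This holds even for scalar single integrators with $N$ equally likely models and finite setpoint and measurement sets.

*Proof:* Take a set cover instance with $n$ elements and minimum cover size $n^*$. Put $T=n^2$. Use $n$ identical null models with optimum $0$, and one model with optimum $1$ for each element, so that $N=2n$.

The setpoints are $0$, $1$ and one distinct test point in $(\frac13,\frac23)$ for each set. A test returns $-1$ if the true model is an element of that set, and $-2$ otherwise. At $y\in\{0,1\}$ the measurement is $0$, except that it is $-1$ with probability $1/(2T)$ when $y\ne r^*$. Thus $r^*$ uniquely maximises the mean measurement. Testing a minimum cover reveals $r^*$, so $\mathcal R_T^*\le\frac49n^*$.

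Simulate the given controller, answering $-2$ at tests and $0$ elsewhere. The resulting path is followed with probability at least $\frac12$ under the null models, and also under any element that its tests do not cover.

If its tests cover all elements, they give a cover of size at most $36\mathcal R_T$, because the null models have total probability $\frac12$ and each test costs at least $\frac19$. Otherwise, one uncovered element and one null model contribute
$$\mathcal R_T\ge\frac1{4n}\sum_{k=1}^T\big(y(k)^2+(1-y(k))^2\big)\ge\frac n8 .$$
In that case, choosing one set per element gives a cover of size at most $8\mathcal R_T$.

The assumed guarantee would therefore produce, in polynomial time, a cover of size at most $0.8\ln(2n)\,n^*$. This contradicts [20] unless P = NP. ∎

For these problems with $T$ polynomial in $N$, the best efficient ratio thus lies between order $\log N$ and order $\log^2N$. We have not closed this gap.

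## VI. Application for MPPT

Following [5], model the power of a photovoltaic array as a polynomial in the voltage with $m$ unknown coefficients. Suppose that the coefficients are constant and have a prior with bounded support, and that power is measured with Gaussian noise. Let $l(\theta)$ be a voltage of globally maximal power. The curve may have several peaks, as it does under partial shading.

Let the voltage lie in $[0,\bar v]$ and change by at most $\Delta$ per step. Corollary 2 applies with $c_0=0$, $\bar c=\bar v^2$ and $\nu=\lceil\bar v/\Delta\rceil$. For fixed problem data and planner accuracy, (8) gives
$$\mathcal R_T\le O(m\log^2T)\,\big(\mathcal R_T^*+\lceil\bar v/\Delta\rceil\,\bar v^2\big).$$
Here the cost is the squared voltage error. The comparison covers every controller that obeys the same limits and uses the same measurements, including hill climbing and extremum seeking with the best tuning for that prior and horizon.

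## VII. Conclusion

For known deterministic plants in a constant environment, DCEE can be modified so that its cost is provably comparable with the optimal dual cost, without dither, tuned weights or a PE assumption. The modification replaces predicted variance by weighted ensemble disagreement and minimises cost per unit of progress. For equally likely models the loss is a product of two logarithms, and linear dynamics contribute only a transient term. It remains open whether the second logarithm is necessary, and whether a similar comparison holds when the environment drifts.

## References

[1] A. A. Feldbaum, "Dual control theory, I," *Automation and Remote Control*, vol. 21, 1960.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[3] A. Mesbah, "Stochastic model predictive control with active uncertainty learning: A survey on dual control," *Annual Reviews in Control*, vol. 45, 2018.

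[4] W.-H. Chen, C. Rhodes and C. Liu, "Dual control for exploitation and exploration (DCEE) in autonomous search," *Automatica*, vol. 133, 2021.

[5] Z. Li, W.-H. Chen, J. Yang and Y. Yan, "Dual control of exploration and exploitation for auto-optimisation control with active learning," arXiv:2301.11984.

[6] Y. Tan, J. Yang, W.-H. Chen and S. Li, "Multi-step dual control for exploration and exploitation in autonomous search with convergence guarantee," arXiv:2203.06440.

[7] S. Dong, H. Yang, Q. Liu and W.-H. Chen, "Real-time auto-optimization in unknown environments via structure-exploiting dual control for exploration and exploitation," arXiv:2605.22431.

[8] Y. Wang, Y. Li and H. Hjalmarsson, "Dynamic programming for a linear-Gaussian dual control problem," arXiv:2610.18630.

[9] "Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps," arXiv:2612.11287.

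[10] A. Rantzer, "Minimax optimal dual control: The single input case," arXiv:2604.18550.

[11] D. Golovin, A. Krause and D. Ray, "Near-optimal Bayesian active learning with noisy observations," *NeurIPS*, 2010.

[12] A. Gupta, V. Nagarajan and R. Ravi, "Approximation algorithms for optimal decision trees and adaptive TSP problems," *Mathematics of Operations Research*, vol. 42, 2017.

[13] Z. W. Lim, D. Hsu and W. S. Lee, "Adaptive stochastic optimization: From sets to paths," *NeurIPS*, 2015.

[14] Y. Chen, S. H. Hassani and A. Krause, "Near-optimal Bayesian active learning with correlated and noisy tests," arXiv:1605.07334.

[15] K. Gan, S. Jia and A. A. Li, "Greedy approximation algorithms for active sequential hypothesis testing," *NeurIPS*, 2021.

[16] D. Russo and B. Van Roy, "Learning to optimize via information-directed sampling," *Operations Research*, vol. 66, 2018.

[17] D. J. Foster, N. Golowich and Y. Han, "Tight guarantees for interactive decision making with the decision-estimation coefficient," *COLT*, 2023.

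[18] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," *SODA*, 2010.

[19] S. Walker, "New approaches to Bayesian consistency," *Annals of Statistics*, vol. 32, 2004.

[20] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.

[21] V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi and M. Mohania, "Decision trees for entity identification: Approximation algorithms and hardness results," *PODS*, 2007.
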